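# Squaring the Spectral Telescope: Asymptotically Sharp Gap Bounds for Gibbs Samplers with Small Influence Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that every conditioning of a distribution with $n$ components has an influence matrix, in total variation or in a Wasserstein divergence, of spectral radius at most $\eta<1$. The spectral telescope then gives the random-scan Gibbs sampler a spectral gap of order at least $n^{-1-\eta}$. We show that the best possible exponent is $1+(1+o(1))\eta^2$ as $\eta\to0$. For every $\eta\in(0,1)$, it is at least $1+\eta^2$ and strictly less than $1+\min\{\eta,3\eta^2\}$. The examples live on finite spaces whose alphabets grow with $n$. If the radius is at most $\eta_m\le1/4$ when $m$ components are free, then $\sum_m\eta_m^2/m<\infty$ guarantees the optimal order $1/n$, and for regular sequences this condition is necessary. A Gaussian example shows that the quadratic improvement fails under one-sided spectral independence.

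## 1 Introduction

A random-scan Gibbs sampler repeatedly picks $l$ of the $n$ components of its state at random and redraws them from their conditional distribution. Its $L^2$ convergence rate is determined by its spectral gap $\mathrm{Gap}(n,l)$, which is at most $l/n$. Spectral independence, introduced by Anari, Liu and Oveis Gharan (2020), bounds this gap from below using only pairwise dependence under conditioning.

Qin and Wang (2024) carried the method to general state spaces through their spectral telescope. Suppose that each conditioning with $m$ free components has a Wasserstein influence matrix of spectral radius at most $\eta_m<m-1$. Their Corollary 5 states that

$$
\mathrm{Gap}(n,l)\ge\frac ln\prod_{m=l+1}^n\Big(1-\frac{\eta_m}{m-1}\Big).\tag{1}
$$

On finite spaces with total variation influences, this is due to Feng, Guo, Yin and Zhang (2021), and it rests on the product bound of Alev and Lau (2020). For $l=1$, a constant sequence $\eta_m=\eta$ is allowed precisely when $\eta<1$, and (1) is then of order $n^{-1-\eta}$.

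We ask how much of the loss $n^{-\eta}$ is real. Our main result, Theorem 2, shows that the worst-case loss is $n^{-(1+o(1))\eta^2}$ as $\eta\to0$. Theorem 3 improves the exponent in (1) explicitly for every $\eta\in(0,1)$. For radii at most $1/4$, Theorem 4 weakens the condition $\sum\eta_m/m<\infty$, under which (1) has the optimal order, to $\sum\eta_m^2/m<\infty$.

The gain comes from information that the proof of (1) obtains and then discards. An influence matrix controls both ends of the spectrum of the local correlation operator, but the telescope uses only the upper end. Proposition 5 shows that the upper end alone permits a loss exponent of order $\eta/\log(1/\eta)$. Thus no theorem that assumes only one-sided spectral independence can imply our bounds.

The closest earlier improvements of (1) assume a graphical structure. The order $1/n$ is known for spectrally independent spin systems of bounded degree, under mild further conditions (Chen, Liu and Vigoda, 2021; Jain, Pham and Vuong, 2021; Blanca et al., 2022). Guo and Pan (2026) remove the degree bound for totally connected pairwise systems with bounded marginals. They also show that their conclusion fails for many-body interactions.

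For general distributions, Chen, Liu and Vigoda (2021) and Guo and Mousa (2020) give a different recursion. The latter authors prove that it does not beat the product bound on admissible spectral profiles. Two-sided local bounds are also familiar from high-dimensional expanders (Dinur and Kaufman, 2017; Dikstein et al., 2018), where they give error terms of first order in the local parameter. We know of no earlier bound with a quadratic loss exponent.

Section 2 fixes notation, and Section 3 states the results. Section 4 constructs the examples. The lower bounds on the gap are derived in Section 5.

### 1.1 The quadratic law: High level ideas

A spectral gap can be certified by splitting a function into small pieces, each centered given all but a few components. We build such a splitting by fixing the components in random order while carrying along an additive function $\sum_iw_i$ of the free ones.

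Let $N$ be the sum of the conditional variances of the $w_i$, and let $M$ be the sum of their conditional covariances. After normalization, and on a time scale of total length $\log n$, their expectations satisfy

$$
\dot N=2M-D,\qquad \dot M=-M+Y+D,
$$

where $0\le Y,D\le\eta^2N$. Using $M\le\eta N$ at every instant gives a loss linear in $\eta$. But the second equation prevents $M$ from staying that large. Indeed, the derivative of $N+2M$ is $2Y+D\le3\eta^2N$.

Reducing $3$ to the sharp constant $1$ takes a second idea. The pieces depend on the order in which the components were fixed, and averaging over that order makes them smaller. We show that the averaging saves $Y+D$ per unit time, to leading order. What remains is $Y\le\eta^2N$.

## 2 Preliminaries

Let $(X_1,\dots,X_n)$ have a distribution $\Pi$ with a density relative to a product of $\sigma$-finite measures. We call the indices *sites*. Norms and inner products of functions are those of $L^2(\Pi)$. For $S\subset[n]$ and $j\in S$, write $S-j=S\setminus\{j\}$ and

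$$
E_Sf=E[f\mid X_i,\ i\notin S],\qquad Q_S=I-E_S,\qquad P_j^S=E_{S-j}-E_S .
$$

These are orthogonal projections, and $E_TE_S=E_SE_T=E_S$ for $T\subset S$. The symbol $\mathbb E$ is reserved for averages over random sets of sites.

Let $r_k(f)$ be the average of $\|Q_Sf\|^2$ over sets of size $k$. The Gibbs kernel with block size $l$ is the average of $E_S$ over sets of size $l$, so

$$
\mathrm{Gap}(n,l)=\inf_{\mathrm{Var}f>0}\frac{r_l(f)}{\mathrm{Var}f}.
$$

We recall the influence matrices of Qin and Wang (2024). Condition on the components outside a set $S$ with $|S|\ge2$, at values of positive marginal density. For distinct $i,j\in S$, let $\varpi_i$ be the resulting law of $X_i$, and let $\Pi^j_{i,x}$ be that of $X_j$ given also $X_i=x$. Choose measurable symmetric functions $d_i\ge0$ that vanish exactly on the diagonal and satisfy the following conditions.

- **(H1)** The function $x\mapsto\int d_i(x,x')\,\varpi_i(dx')$ belongs to $L^2(\varpi_i)$.
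- **(H2)** For some finite $k$, $d_{\rm TV}(\Pi^j_{i,x},\Pi^j_{i,x'})\le k\,d_i(x,x')$.

A nonnegative matrix $\Phi=(\phi_{ij})$ with zero diagonal is an *influence matrix* if $\Pi^j_{i,x}$ and $\Pi^j_{i,x'}$ can be coupled so that the mean of $d_j$ is at most $\phi_{ij}d_i(x,x')$. This and (H2) are required for all $x,x'$ outside a $\varpi_i$-null set. The discrete metric gives total variation influences.

We call $\Pi$ *$(\eta_2,\dots,\eta_n)$-spectrally independent* if each such conditioning has an influence matrix of spectral radius at most $\eta_{|S|}$. If all $\eta_m$ equal $\eta$, we call it *$\eta$-spectrally independent*.

A *field* on $S$ is a family $v=(v_i)_{i\in S}$ with $v_i$ in the range of $P_i^S$. Write

$$
\|v\|^2=\sum_i\|v_i\|^2,\qquad v_T=\sum_{i\in T}v_i,\qquad \Sigma v=v_S,\qquad (\Psi_Sv)_j=P_j^Sv_{S-j}.
$$

The operator $\Psi_S$ is self-adjoint, and it vanishes if $|S|\le1$. Also, $\|\Sigma v\|^2=\|v\|^2+\langle v,\Psi_Sv\rangle$. For $T\subset S$, the family $v^T=(Q_Tv_i)_{i\in T}$ is a field on $T$ of norm at most $\|v\|$.

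The next fact is contained in Section 5.4 of Qin and Wang (2024). We include a short proof by the Lipschitz argument of Chen (1998).

**Lemma 1.** *If $\Pi$ is $(\eta_2,\dots,\eta_n)$-spectrally independent, then $\|\Psi_S\|\le\eta_{|S|}$ for $|S|\ge2$. Equivalently, every field on $S$ satisfies*

$$
(1-\eta_{|S|})\|v\|^2\le\|\Sigma v\|^2\le(1+\eta_{|S|})\|v\|^2.\tag{2}
$$

*Proof.* Fix the values outside $S$, and let $\Psi$ be the corresponding operator on $\bigoplus_iL_0^2(\varpi_i)$. Lipschitz constants are taken outside null sets.

If $v$ is bounded, then (H2) makes each $(\Psi v)_i$ Lipschitz for $d_i$. The couplings then bound the Lipschitz constant of $(\Psi^tv)_i$ by $C(\Phi^{t-1}\mathbf 1)_i$. By (H1), the norm of a centered function is at most a constant times its Lipschitz constant. Hence $\limsup_t\|\Psi^tv\|^{1/t}\le\eta_{|S|}$.

Bounded $v$ are dense, so the spectral theorem gives $\|\Psi\|\le\eta_{|S|}$. Integrating the conditional form of (2) completes the proof. ∎

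We will use four quadratic forms in a field $v$ on $S$:

$$
N=\|v\|^2,\qquad M=\langle v,\Psi_Sv\rangle,\qquad Y=\|\Psi_Sv\|^2,\qquad D=\sum_{i\ne j}\|P_j^Sv_i\|^2 .
$$

If $\|\Psi_S\|\le\eta$, then

$$
|M|\le\eta N,\qquad Y\le\eta^2N,\qquad D\le\eta^2N.\tag{3}
$$

The last inequality follows by applying the second to fields with one nonzero entry.

## 3 A Quadratic Law

### 3.1 The worst-case exponent

For $1\le l<n$, let $\mathrm{Gap}_\eta(n,l)$ be the infimum of $\mathrm{Gap}(n,l)$ over all $\eta$-spectrally independent distributions with $n$ components.

**Theorem 2.**

*(a) For $\eta\in(0,1)$ and $1\le l<n$,*

$$
\mathrm{Gap}_\eta(n,l)\le\frac ln\prod_{m=l+1}^n\Big(1-\frac{\eta^2}{m-1}\Big)\le\Big(\frac ln\Big)^{1+\eta^2}.
$$

*This remains true if the infimum is restricted to strictly positive distributions on finite spaces, with total variation influences.*

*(b) For every $\varepsilon>0$, there is $\eta_*>0$ such that, for $0<\eta\le\eta_*$ and all $1\le l<n$,*

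$$
\mathrm{Gap}_\eta(n,l)\ge\frac1{20}\Big(\frac ln\Big)^{1+(1+\varepsilon)\eta^2}.
$$

The first bound in (a) is exactly the right side of (1) with $\eta$ squared. The next result gives an explicit lower bound on the whole interval $(0,1)$.

**Theorem 3.** *Let $\eta\in(0,1)$, and let $\alpha$ be the positive root of $\alpha(1+\alpha)=\eta^2(3-\alpha)$. Then $\alpha<\min\{\eta,3\eta^2\}$, and there is $c_\eta>0$ such that, for all $1\le l<n$,*

$$
\mathrm{Gap}_\eta(n,l)\ge c_\eta(l/n)^{1+\alpha}.
$$

### 3.2 Spectral gaps and square summability

**Theorem 4.** *Let $\eta_m\in(0,1/4]$ for $m\ge2$.*

*(a) Every $(\eta_2,\dots,\eta_n)$-spectrally independent distribution satisfies*

$$
\mathrm{Gap}(n,1)\ge\frac1{20n}\prod_{m=2}^n\Big(1-\frac{7\eta_m^2}{m-1}\Big).
$$

*In particular, the gap is of order $1/n$ if $\sum_m\eta_m^2/m<\infty$.*

*(b) Suppose that the sequence is regular, in the sense that $\eta_m$ is nonincreasing and $m\eta_m^2$ is nondecreasing. If $\sum_m\eta_m^2/m=\infty$, then there are $(\eta_2,\dots,\eta_n)$-spectrally independent distributions on finite spaces for which $n\,\mathrm{Gap}(n,1)\to0$.*

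For example, take $\eta_m=\frac14(\log(m+8))^{-\gamma}$ with $0<\gamma\le1$. For $l=1$, the right side of (1) is $o(1/n)$ throughout this range. Theorem 4 shows that the order $1/n$ is guaranteed exactly when $\gamma>1/2$.

### 3.3 One-sided spectral independence

Corollaries 3 and 4 of Qin and Wang (2024) use correlation coefficients and local random walks. Their input amounts to the upper inequality in (2). That inequality does not suffice for a quadratic law.

**Proposition 5.** *Let $\eta\in(0,1)$ and $\kappa<\log(1+\eta)/\log(1+1/\eta)$. There is $C<\infty$ such that, for each $n\ge2$, some Gaussian distribution with $n$ finite-dimensional components satisfies $\|\Sigma v\|^2\le(1+\eta)\|v\|^2$ for all fields on all sets, while*

$$
\mathrm{Gap}(n,1)\le Cn^{-1-\kappa}.
$$

### 3.4 Additional remarks

The lower bounds use only (2), which makes sense even when $\Pi$ has no density.

Theorem 2 identifies the loss exponent to leading order as $\eta\to0$. For a fixed $\eta\in(0,1)$, we locate it in $[\eta^2,\alpha]$ but do not find its exact value. Both endpoints tend to $1$ as $\eta\to1$. We make no claim for $\eta\ge1$, or about sharpness on a fixed alphabet.

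## 4 Two Examples

### 4.1 A planted linear equation

In the first example, one binary component indicates whether a linear equation may have been planted among the others. The size of the equation ranges over all scales.

**Lemma 6.** *Let $\nu$ be a measure on $(0,1)$ with $\int u\,\nu(du)<\infty$, and put*

$$
g(k)=1+\int\big(1-(1-u)^k\big)\,\nu(du),\qquad a_k=k\Big(1-\frac{g(k-1)}{g(k)}\Big).
$$

*Suppose that $\eta_m\in(0,1)$ and $a_{m-1}<\eta_m^2$ for $2\le m\le n$. For each $\delta>0$, there is a strictly positive distribution on a finite space that is $(\eta_2,\dots,\eta_n)$-spectrally independent in total variation and satisfies*

$$
\mathrm{Gap}(n,l)\le(1+\delta)\frac ln\,\frac{g(l-1)}{g(n-1)},\qquad 1\le l<n.
$$

*Proof.* For nonempty $A\subset[n-1]$, let $c_A=\int u^{|A|}(1-u)^{n-1-|A|}\,\nu(du)$. Then

$$
1+\sum_{A\cap S\ne\emptyset}c_A=g(|S|),\qquad S\subset[n-1].
$$

Let $p$ be a large integer, and put $\epsilon=p^{-1/2}$. For $x\in(\mathbb Z/p\mathbb Z)^{n-1}$, define

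$$
\chi_A(x)=p\,\mathbf 1\Big\{\sum_{i\in A}x_i=0\Big\},\qquad h(x)=1+\sum_Ac_A\chi_A(x).
$$

Let $X_n$ be binary. Give $(x,0)$ weight $1$ and $(x,1)$ weight $\epsilon h(x)$, and normalize.

Averaging $h$ uniformly over the coordinates in a set $S\subset[n-1]$ of size $k$ gives

$$
h_S=g(k)+\sum_{A\cap S=\emptyset}c_A\chi_A .
$$

Thus $h_S\ge g(k)$, and $h_{S-j}\ge h_S-(g(k)-g(k-1))$ for $j\in S$. Given the coordinates in $[n-1]\setminus S$, the density of $X_j$ relative to the uniform law is therefore

- equal to $1$, if we also condition on $X_n=0$;
- $h_{S-j}/h_S\ge1-a_k/k$, if we also condition on $X_n=1$;
- $(1+\epsilon h_{S-j})/(1+\epsilon h_S)\ge1-\epsilon g(n-1)$, if $X_n$ is free.

Two probability densities that are both at least $1-b$ are within $b$ in total variation.

Now consider a conditioning with $m$ free sites. If site $n$ is fixed, we may take every off-diagonal influence to be $a_{m-1}/(m-1)$. The spectral radius is then $a_{m-1}<\eta_m$. If site $n$ is free, we may take

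$$
\phi_{nj}=\frac{a_{m-1}}{m-1},\qquad\phi_{jn}=1,\qquad\phi_{ij}=\epsilon g(n-1)
$$

for distinct free sites $i,j<n$. As $p\to\infty$, the spectral radius tends to $\sqrt{a_{m-1}}<\eta_m$. This proves spectral independence for large $p$.

Use $f=X_n$ as a test function. Its variance is $(1+o(1))\epsilon g(n-1)$ as $p\to\infty$. A block that omits site $n$ contributes nothing to $r_l(f)$. For the block $S\cup\{n\}$ with $|S|=l-1$, the contribution $\|Q_{S\cup\{n\}}f\|^2$ is at most the uniform average of $\epsilon h_S/(1+\epsilon h_S)$.

Outside a set of uniform measure at most $2^n/p=o(\epsilon)$, we have $h_S=g(l-1)$. The contribution is therefore at most $(1+o(1))\epsilon g(l-1)$. A fraction $l/n$ of the blocks contain site $n$, and the lemma follows. ∎

*Proof of Theorem 2(a).* Take $0<a<\eta^2$ and $\nu(du)=au^{-1-a}\,du$. In terms of the beta function, $g(k)-g(k-1)=aB(k,1-a)$. Induction gives $g(k)=kB(k,1-a)$ for $k\ge1$. Hence $a_k=a$ for all $k$, and

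$$
\frac{g(l-1)}{g(n-1)}=\prod_{k=l}^{n-1}\Big(1-\frac ak\Big).
$$

Let $\delta\downarrow0$ and $a\uparrow\eta^2$. The second inequality in (a) follows from $\sum_{k=l}^{n-1}1/k\ge\log(n/l)$. ∎

*Proof of Theorem 4(b).* Let $\nu$ put mass $c\,\eta_{2^k}^2$ at $2^{-k}$ for each $k\ge1$. Fix $m\ge2$, and put $x_k=m2^{-k}$. Regularity gives $\eta_{2^k}^2\le\eta_m^2\max\{1,x_k\}$. Since $g\ge1$,

$$
a_{m-1}\le4c\,\eta_m^2\sum_{k\ge1}\max\{1,x_k\}\,x_ke^{-x_k}.
$$

The sum is bounded by an absolute constant, so Lemma 6 applies when $c$ is small. By Cauchy condensation, $\nu$ has infinite mass. Hence $g(n-1)\to\infty$. ∎

### 4.2 A Gaussian target with strong negative correlations

We now prove Proposition 5. Choose $\delta\in(0,\eta)$ so that $\lambda=1+\delta$ and $L=\lambda/\delta$ satisfy $\log\lambda/\log L\ge\kappa$. For a small $\beta>0$ and $0\le k\le K=\lfloor\log_L(n-1)\rfloor$, put

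$$
\beta_k=\beta L^{-k},\qquad b_k=(\delta\lambda^k\beta_k)^{1/2}.
$$

Independently for each $k$, let $(X_{j,k})_{j<n}$ be centered Gaussian with precision matrix $I+\beta_k\mathbf 1\mathbf 1^\top$. Set $X_j=(X_{j,k})_k$ for $j<n$. With $\xi$ an independent standard normal variable, set

$$
X_n=\xi+\sum_{j,k}b_kX_{j,k}.
$$

Define

$$
g(x)=1+\delta\sum_{k=0}^K\lambda^k\frac{\beta_kx}{1+\beta_kx}.
$$

Shifting the index gives $g(Lx)\le1+\delta+\lambda(g(x)-1)=\lambda g(x)$.

We first check the required inequality for linear functions. All variances in this check are conditional.

Suppose that site $n$ and $m$ other sites are free, so that $\mathrm{Var}X_n=g(m)$. For each $k$, the covariance matrix of the free variables $X_{j,k}$ has eigenvalue $c_k=1/(1+\beta_km)$ along $\mathbf 1$, and eigenvalue $1$ on the orthogonal complement. By Cauchy–Schwarz,

$$
c_k(x+y)^2\le\frac{L}{1+\beta_kLm}\,x^2+\lambda y^2 .
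$$

Apply this along $\mathbf 1$, with $x=sb_k\sqrt m$. It gives

$$
\mathrm{Var}\Big(sX_n+\sum_ju_j\cdot X_j\Big)\le s^2g(Lm)+\lambda\sum_j|u_j|^2
\le\lambda(1+\beta)\Big(\mathrm{Var}(sX_n)+\sum_j\mathrm{Var}(u_j\cdot X_j)\Big).
$$

The last step uses the fact that a diagonal block of a covariance matrix dominates the inverse of the corresponding precision block.

Suppose instead that site $n$ is fixed. The precision matrix of the free variables then dominates $I$. Its diagonal blocks have norm at most $1+\beta+\sum_kb_k^2\le1+\beta/(1-\delta)$, so the inequality holds with this constant. Choose $\beta$ so that both constants are at most $1+\eta$.

The passage to nonlinear functions is the usual Hermite argument; see Guo and Zhang (2022) for scalar components. Standardize each free component, and let $C_{ij}$ be the cross-covariance blocks. Different Hermite degrees are orthogonal, and in degree $d\ge1$ the cross-covariances are given by $C_{ij}^{\otimes d}$. The block matrix with entries

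$$
(1+\eta)\mathbf 1_{i=j}I-C_{ij}^{\otimes d}=\big((1+\eta)\mathbf 1_{i=j}I-C_{ij}\big)\otimes C_{ij}^{\otimes(d-1)}
$$

is a principal submatrix of a Kronecker product of positive semi-definite matrices. The inequality therefore holds for all fields.

Finally, the test function $X_n$ gives $\mathrm{Gap}(n,1)\le1/(n\,g(n-1))$, and

$$
g(n-1)\ge\frac{\delta\beta}{1+\beta}\lambda^K\ge cn^{\kappa}
$$

for some $c>0$ independent of $n$. ∎

## 5 Derivation of Main Results

### 5.1 Spectral gaps and flows

Given a set $S$, delete its sites at independent exponential times of mean one. Let $S_t$ be the set that remains at time $t$. A *flow of length $t$* from a field $v$ on $S$ is a random field $w$ on $S_t$ such that

$$
e^t\,\mathbb E\,\Sigma w=\Sigma v .
$$

Flows can be concatenated, by the Markov property. They play the role of flows in Thomson's principle for electrical networks.

**Lemma 7.** *Suppose that $\|\Psi_S\|\le\eta<1$ for all $S$, and let $\alpha\ge0$. Suppose also that every field $v$ has a flow $w$ of every length $t$ with*

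$$
e^t\,\mathbb E\|\Sigma w\|^2\le Ke^{\alpha t}\|v\|^2 .
$$

*Then*

$$
\mathrm{Gap}(n,l)\ge\frac{1-\eta}{3(1+K)}\Big(\frac ln\Big)^{1+\alpha}.
$$

*Proof.* Start from $S_0=[n]$, and put $R(t)=\mathbb E\|Q_{S_t}f\|^2$. Then

$$
R(0)=\mathrm{Var}f,\qquad -R'(s)=\mathbb E\sum_{j\in S_s}\|P_j^{S_s}f\|^2 .
$$

Condition on $S_s$, and take a flow $w$ of length $t-s$ from $v=(P_j^{S_s}f)_j$. We have

$$
\|v\|^2=\langle f,\Sigma v\rangle=e^{t-s}\,\mathbb E\big[\langle Q_{S_t}f,\Sigma w\rangle\mid S_s\big].
$$

By Cauchy–Schwarz, $\|v\|^2\le Ke^{(1+\alpha)(t-s)}\,\mathbb E[\|Q_{S_t}f\|^2\mid S_s]$. Taking expectations and integrating over $s\in[0,t]$ gives

$$
\mathrm{Var}f\le(1+K)e^{(1+\alpha)t}R(t).\tag{4}
$$

It remains to pass to a fixed block size. By duality, (2) gives $\sum_j\|P_j^Sf\|^2\le(1+\eta)\|Q_Sf\|^2$. This yields the usual telescoping step

$$
\Big(1-\frac{1+\eta}k\Big)r_k(f)\le r_{k-1}(f)\le r_k(f).
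$$

For $k>l$, the product $\prod_{m=l+1}^km/(m-1-\eta)$ is at most $(k/l)^2/(1-\eta)$. Hence $r_k(f)\le(1+k^2/l^2)\,r_l(f)/(1-\eta)$ for all $k$.

Take $e^{-t}=l/n$. Then $\mathbb E|S_t|^2\le2l^2$, so $R(t)\le3r_l(f)/(1-\eta)$. Combine this with (4). ∎

### 5.2 The basic flow

In this subsection, we prove Theorems 3 and 4(a).

Let $w(0)=v$. Between deletions, let the field solve $\dot w=\Psi_{S_t}w$. When a site $j$ is deleted from the current set $S$, replace $w$ by $w^{S-j}$. That is, drop $w_j$ and replace each other $w_i$ by $w_i-P_j^Sw_i$. Let $\mathcal L$ be the generator of the process $(S_t,w(t))$.

The deletion of $j$ subtracts from $\Sigma w$ its orthogonal projection $P_j^S\Sigma w=w_j+(\Psi_Sw)_j$. It follows that $(\mathcal L+1)\Sigma w=0$. So $w(t)$ is a flow of length $t$, which we call the *basic flow*.

For the form $N$, the drift contributes $2M$ to the generator, and the deletions contribute $-N-D$. For $\|\Sigma w\|^2=N+M$, the drift contributes $2M+2Y$, and the deletions contribute $-(N+2M+Y)$. Therefore

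$$
(\mathcal L+1)N=2M-D,\qquad(\mathcal L+1)M=-M+Y+D.\tag{5}
$$

*Proof of Theorem 3.* The polynomial $x(1+x)-\eta^2(3-x)$ is increasing on $[0,\infty)$. It is positive at $3\eta^2$. Its values at $\eta$ and $2\eta-1$ are $\eta(1-\eta)^2>0$ and $2\eta(\eta^2-1)<0$. Hence

$$
2\eta-1<\alpha<\min\{\eta,3\eta^2\}.
$$

Put $W_\alpha=\frac{1+\alpha}2N+M$. By (3), $W_\alpha$ is bounded above and below by positive multiples of $N$ that depend only on $\eta$. By (5) and (3),

$$
(\mathcal L+1)W_\alpha=\alpha M+Y+\frac{1-\alpha}2D\le\alpha M+\frac{3-\alpha}2\eta^2N=\alpha W_\alpha .
$$

Thus $e^t\,\mathbb EW_\alpha(w(t))\le e^{\alpha t}W_\alpha(v)$, and Lemma 7 applies. ∎

From now on, all radii are at most $1/4$, and we put $W=N+2M$. Then

$$
\tfrac12N\le W\le\tfrac32N,\qquad\|\Sigma w\|^2\le\tfrac52W,\qquad(\mathcal L+1)W=2Y+D.\tag{6}
$$

*Proof of Theorem 4(a).* Let $k_0=k_1=1$, and let $k_m=k_{m-1}/(1-7\eta_m^2/(m-1))$ for $m\ge2$. If $|S|=m\ge2$, then

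$$
\sum_jW(w^{S-j})\ge\tfrac12\big((m-1)N-D\big)\ge\tfrac{15}{32}(m-1)N.
$$

Consequently,

$$
(\mathcal L+1)(k_{|S|}W)=k_m(2Y+D)-(k_m-k_{m-1})\sum_jW(w^{S-j})\le k_m\eta_m^2\Big(3-\frac{105}{32}\Big)N\le0 .
$$

For $m\le1$, the left side is zero. By (6), Lemma 7 applies with $\alpha=0$, $K=4k_n$ and $\eta=1/4$. It gives $\mathrm{Gap}(n,1)\ge1/(20nk_n)$. ∎

### 5.3 Two estimates for random conditioning

For the rest of the paper, assume that $\|\Psi_S\|\le\eta\le1/4$ for all $S$. For any finite family $a=(a_i)$ of functions, put

$$
[a]^2=\Big\|\sum_ia_i\Big\|^2+\sum_i\|a_i\|^2 .
$$

By Cauchy–Schwarz,

$$
\Big|\sum_{i\ne j}\langle a_j,b_i\rangle\Big|\le[a]\,[b].\tag{7}
$$

The first estimate says that the entries of a field stay almost centered while other sites are fixed.

**Lemma 8.** *Let $v$ be a field on $U$.*

*(a) If $A,B\subset U$ are disjoint and $V=(U\setminus A)\cup A_t$, then $\mathbb E\,[(E_Vv_i)_{i\in B}]^2\le2\eta^2t\|v\|^2$.*

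*(b) If $T=U_t$, then $\mathbb E\,[(E_Tv_i)_{i\in T}]^2\le2\eta^2t\|v\|^2$.*

*Proof.* Both quantities vanish at $t=0$, so it suffices to bound their rates of increase.

In (a), deleting $k\in A_t$ increases $\|E_Vh\|^2$ by $\|P_k^Vh\|^2$. For $h=v_B$, the sum of these increments is at most $\eta^2\|v\|^2$. To see this, apply $\Psi_V$ to the field $(\mathbf 1_{i\in B}Q_Vv_i)_{i\in V}$. Likewise, for $h=v_i$ with $i\in B$, the sum is at most $\eta^2\|v_i\|^2$.

In (b), deleting $j$ changes $E_Tv_T$ to the orthogonal sum $(E_Tv_T-E_Tv_j)+P_j^Tv_{T-j}$. The total rate of change of $\|E_Tv_T\|^2$ is thus

$$
-2\|E_Tv_T\|^2+\sum_{j\in T}\|E_Tv_j\|^2+Y(v^T).
$$

The rate of change of $\sum_{j\in T}\|E_Tv_j\|^2$ is $-\sum_{j\in T}\|E_Tv_j\|^2+D(v^T)$. Add the two rates and use (3). ∎

The second estimate says that disjoint groups of sites are almost conditionally uncorrelated after a smoothing. Its proof pairs two martingale expansions, an idea used by Peyre (2010) to tensorize maximal correlations.

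**Lemma 9.** *Let $A,A'\subset U$ be disjoint, and let $F,G\in L^2(\Pi)$. Put*

$$
V_s=(U\setminus A)\cup A_s,\qquad V'_s=(U\setminus A')\cup A'_s,\qquad F_r=\mathbb E\,E_{V_r}F,\qquad G_r=\mathbb E\,E_{V'_r}G .
$$

*Then*

$$
|\langle F_r,G_r\rangle-\langle E_UF,E_UG\rangle|\le(\eta+2\eta^2r)\,r\,\|F\|\,\|G\|.
$$

*Proof.* Run the two deletion processes independently. Let $f(s)=(P_i^{V_s}F)_{i\in A_s}$ and $g(t)=(P_k^{V'_t}G)_{k\in A'_t}$. Differentiating $\mathbb E\,E_{V_s}F$ and $\mathbb E\|E_{V_s}F\|^2$ gives

$$
F_r-E_UF=\int_0^r\mathbb E\,\Sigma f(s)\,ds,\qquad\int_0^r\mathbb E\|f(s)\|^2\,ds\le\|F\|^2 .
$$

The same relations hold for $G$.

Fix $s,t\le r$, and write $f=f(s)$, $g=g(t)$ and $H=V_s\cap V'_t$. Split

$$
\langle\Sigma f,\Sigma g\rangle=\langle Q_H\Sigma f,Q_H\Sigma g\rangle+\langle E_H\Sigma f,E_H\Sigma g\rangle .
$$

The index sets of $f$ and $g$ are disjoint subsets of $H$. So the first term is at most $\eta\|f\|\|g\|$ in absolute value.

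Given $A_s$, Lemma 8(a) applied on $V_s$, with the sites of $A'$ being deleted, bounds the mean of $\|E_H\Sigma f\|^2$ by $2\eta^2r\|f\|^2$. The symmetric bound holds for $g$. Hence

$$
|\mathbb E\langle\Sigma f,\Sigma g\rangle|\le(\eta+2\eta^2r)\big(\mathbb E\|f\|^2\,\mathbb E\|g\|^2\big)^{1/2}.
$$

Integrate over $s$ and $t$, and apply Cauchy–Schwarz. This bounds $\langle F_r-E_UF,\,G_r-E_UG\rangle$, which equals the difference in the statement. ∎

### 5.4 Averaging over the order of conditioning

We now prove Theorem 2(b). Let $w$ be the basic flow from a field $v$ on $S$, and put $\bar w=\mathbb E[w(\tau)\mid S_\tau]$. This is again a flow of length $\tau$.

**Lemma 10.** *For each $\tau>0$, there is $\eta(\tau)>0$ such that, whenever $\eta\le\eta(\tau)$,*

$$
e^\tau\,\mathbb EW(\bar w)\le e^{(\tau+13)\eta^2}W(v).
$$

To deduce Theorem 2(b), take $\tau=13/\varepsilon$. Build a flow of length $t$ by concatenating $\lfloor t/\tau\rfloor$ averaged flows and one basic flow of length less than $\tau$. By (6), the last piece multiplies the normalized mean of $W$ by at most $e^{6\eta^2\tau}$, which is at most $16/15$ for small $\eta$. Lemma 7 then applies with $K=4$ and $\alpha=(1+\varepsilon)\eta^2$, and gives the constant $1/20$.

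It remains to prove Lemma 10. Normalize $\|v\|=1$, and put $\theta=e^{-\tau}$ and $r=\log(1/\eta)$. Constants in $O(\cdot)$ depend only on $\tau$.

A *$u$-set* contains each site of $S$ independently with probability $u$. All collections of random sets below are generated independently across sites. For a quantity $\xi_j$ depending on a site $j$ and on these sets, write

$$
\hat{\mathbb E}\,\xi_j=\sum_{j\in S}\mathbb E\,\xi_j,
$$

where, in the $j$th term, the site $j$ is inserted into every random set. If one of the sets is a $q$-set $T$ contained in all the others, then $\hat{\mathbb E}\,\xi_j=q^{-1}\mathbb E\sum_{j\in T}\xi_j$.

Put $y(U)=\Psi_Uv^U$, so that $y_j(U)=P_j^Uv_{U-j}$. For a $u$-set $U$, define

$$
\bar Y(u)=\hat{\mathbb E}\|y_j(U)\|^2,\qquad\bar D(u)=\hat{\mathbb E}\sum_{i\in U-j}\|P_j^Uv_i\|^2 .
$$

These equal $u^{-1}\mathbb E\,Y(v^U)$ and $u^{-1}\mathbb E\,D(v^U)$. Since $\mathbb E\|v^U\|^2\le u$, both lie in $[0,\eta^2]$. Finally, put

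$$
I_Y=\int_\theta^1\bar Y(u)\frac{du}u,\qquad I_D=\int_\theta^1\bar D(u)\frac{du}u .
$$

#### 5.4.1 Expansion of the flow

For $j\in S_t$, the definition of the basic flow gives

$$
w_j(t)=Q_{S_t}\Big(v_j+\int_0^t(\Psi_{S_s}w(s))_j\,ds\Big).
$$

Since $\|w(t)\|\le e^{\eta t}$, we have $\|w(t)-v^{S_t}\|=O(\eta)$ for $t\le\tau$. The forms $Y$ and $D$ are squares of seminorms bounded by $\eta\|\cdot\|$. Hence (6) yields

$$
e^\tau\,\mathbb EW(w(\tau))=W(v)+2I_Y+I_D+O(\eta^3).
$$

Let $Z_j=\int_0^\tau y_j(S_s)\,ds$. In the formula for $w_j(\tau)$, replacing $\Psi_{S_s}w(s)$ by $y(S_s)$ costs $O(\eta^2)$ in norm. Removing the projection $Q_{S_\tau}$ from $y_j(S_s)$ costs $O(\eta^2)$ in root mean square, by Lemma 8(b) applied to the field $y(S_s)$. Therefore

$$
\mathbb E\sum_{j\in S_\tau}\|w_j(\tau)-Q_{S_\tau}v_j-Z_j\|^2=O(\eta^4).
$$

The term $Q_{S_\tau}v_j$ depends only on $S_\tau$, and $\sum_{j\in S_\tau}\|Z_j\|^2=O(\eta^2)$.

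Given $S_\tau$, the form $W$ is a fixed quadratic form with $|W-N|\le2\eta N$. So $\mathbb EW(\bar w)=\mathbb EW(w(\tau))-\mathbb EW(w(\tau)-\bar w)$, and we obtain

$$
e^\tau\,\mathbb EW(\bar w)=W(v)+2I_Y+I_D-\mathcal A+\mathcal B+O(\eta^3),\tag{8}
$$

where

$$
\mathcal A=\hat{\mathbb E}\|Z_j\|^2,\qquad\mathcal B=\hat{\mathbb E}\big\|\mathbb E[Z_j\mid S_\tau]\big\|^2 .
$$

#### 5.4.2 Correlations along one order

Let $T\subset U$ be a $q$-set and a $u$-set, where $\theta\le q\le u\le1$. For $j\in T$,

$$
E_{U-j}\,y_j(T)=P_j^Uv_{T-j}-e_j,\qquad\text{where }e_j=P_j^U(E_T-E_U)v_{T-j}.\tag{9}
$$

We claim that

$$
\hat{\mathbb E}\|e_j\|^2=O(\eta^3).\tag{10}
$$

Extend $e$ by zero to a field on $U$, so that $[e]^2\le3\|e\|^2$. Let

$$
V=T\cup(U\setminus T)_r,\qquad\tilde q=q+\eta(u-q).\tag{11}
$$

Then $V$ is a $\tilde q$-set between $T$ and $U$. Since $E_V-E_U=E_V(E_T-E_U)$,

$$
\|e\|^2=\sum_{j\in T}\langle e_j,E_TQ_Vv_{T-j}\rangle+\sum_{j\in T}\langle E_Ve_j,E_TQ_Uv_{T-j}\rangle .
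$$

Given $V$, the set $T$ has the law of the deletion process run from $V$ for time $\log(\tilde q/q)\le\eta/\theta$. Given $U$, the corresponding time is at most $\tau$. Lemma 8(b) therefore gives

$$
\mathbb E\,[(E_TQ_Vv_i)_{i\in T}]^2\le2\eta^3/\theta,\qquad\mathbb E\,[(E_TQ_Uv_i)_{i\in T}]^2\le2\eta^2\tau .
$$

Lemma 8(a), applied given $(U,T)$, gives $\mathbb E\,[(E_Ve_j)_{j\in T}]^2\le2\eta^2r\,\mathbb E\|e\|^2$. By (7) and Cauchy–Schwarz,

$$
(\mathbb E\|e\|^2)^{1/2}\le(6\eta^3/\theta)^{1/2}+2\eta^2\sqrt{r\tau}=O(\eta^{3/2}).
$$

This proves (10).

Given $U$ and $j\in T$, the mean of $v_{T-j}$ is $(q/u)v_{U-j}$. Also, $y_j(U)$ is fixed by $E_{U-j}$. So (9) and (10) imply

$$
\hat{\mathbb E}\langle y_j(U),y_j(T)\rangle=\frac qu\,\bar Y(u)+O(\eta^{5/2}).\tag{12}
$$

Apply this to $U=S_s$ and $T=S_t$ with $s<t$, and integrate:

$$
\mathcal A=2\int_0^\tau\bar Y(e^{-s})(1-e^{s-\tau})\,ds+O(\eta^{5/2})\ge2I_Y-2\eta^2-O(\eta^{5/2}).\tag{13}
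$$

#### 5.4.3 Correlations between two orders

Let $(S'_t)$ be a copy of $(S_t)$ that is conditionally independent of it given $S'_\tau=S_\tau$. For $q,q'\in[\theta,1]$, put

$$
T=S_{\log(1/q)},\qquad T'=S'_{\log(1/q')},\qquad F=y_j(T),\qquad G=y_j(T').
$$

Then

$$
\mathcal B=\int_\theta^1\!\!\int_\theta^1\hat{\mathbb E}\langle F,G\rangle\,\frac{dq\,dq'}{qq'}.
$$

The union $U=T\cup T'$ is a $u$-set, and $T\cap T'$ is a $z$-set, where

$$
u=1-\frac{(1-q)(1-q')}{1-\theta}\ge\sqrt{qq'},\qquad z=q+q'-u\le qq'+\theta .
$$

Apply Lemma 9 on the set $U-j$, with $A=U\setminus T$ and $A'=U\setminus T'$. This gives

$$
\hat{\mathbb E}\langle F_r,G_r\rangle=\hat{\mathbb E}\langle E_{U-j}F,E_{U-j}G\rangle+O(\eta^{5/2}).\tag{14}
$$

We next show that the smoothing has little effect on average. With $V$ as in (11), $F_r$ is the mean of $E_{V-j}F$ over $V$. The function $y_j(V)$ lies in the range of the orthogonal projection $E_{V-j}$. By Jensen's inequality, (12), and $1-q/\tilde q=O(\eta)$,

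$$
\hat{\mathbb E}\|F-F_r\|^2\le\hat{\mathbb E}\|y_j(T)-y_j(V)\|^2=\bar Y(q)-\bar Y(\tilde q)+O(\eta^{5/2}).
$$

For fixed $q'$, the map $q\mapsto\tilde q$ is affine with slope in $[1-\eta,1]$. It satisfies $\tilde q\ge q$, and it maps $[\theta,1]$ onto $[\tilde\theta,1]$ for some $\tilde\theta\le\theta+\eta$. As $\bar Y\ge0$, a change of variables gives

$$
\int_\theta^1\big(\bar Y(q)-\bar Y(\tilde q)\big)\frac{dq}q\le\int_\theta^{\tilde\theta}\bar Y(q)\frac{dq}q=O(\eta^3).
$$

Thus the double integral of $\hat{\mathbb E}\|F-F_r\|^2$ is $O(\eta^{5/2})$. The same holds for $G$. By Cauchy–Schwarz, replacing $\langle F,G\rangle$ by $\langle F_r,G_r\rangle$ changes $\mathcal B$ by $O(\eta^{9/4})$.

By (9) and (10), the right side of (14) equals, up to $O(\eta^{5/2})$,

$$
\hat{\mathbb E}\langle P_j^Uv_{T-j},P_j^Uv_{T'-j}\rangle=\frac{qq'}{u^2}\big(\bar Y(u)-\bar D(u)\big)+\frac zu\,\bar D(u).\tag{15}
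$$

To check (15), condition on $U$. For distinct sites $i,i'\in U-j$, the probability that $i\in T$ and $i'\in T'$ is $qq'/u^2$. For $i=i'$, it is $z/u$.

We integrate (15) against $dq\,dq'/(qq')$. The last term contributes at most

$$
\eta^2\int_\theta^1\!\!\int_\theta^1\frac{qq'+\theta}{(qq')^{3/2}}\,dq\,dq'\le8\eta^2 .
$$

After changing variables from $q'$ to $u$, the first term contributes

$$
\int_\theta^1\big(\bar Y(u)-\bar D(u)\big)\frac{J(u)}{u^2}\,du,\qquad\text{where }J(u)=\int_\theta^u\frac{1-\theta}{1-q}\,dq .
$$

Since $u-\theta\le J(u)\le-\log(1-u)$,

$$
\int_\theta^1\frac{|J(u)-u|}{u^2}\,du\le\int_\theta^1\frac\theta{u^2}\,du+\int_0^1\frac{-\log(1-u)-u}{u^2}\,du\le2 .
$$

Together with $|\bar Y-\bar D|\le\eta^2$, this yields

$$
\mathcal B\le I_Y-I_D+10\eta^2+O(\eta^{9/4}).\tag{16}
$$

Finally, insert (13) and (16) into (8). The terms $I_D$ cancel, and $I_Y\le\tau\eta^2$, so

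$$
e^\tau\,\mathbb EW(\bar w)\le W(v)+(\tau+12)\eta^2+O(\eta^{9/4}).
$$

Since $W(v)\ge1-2\eta$, the right side is at most $e^{(\tau+13)\eta^2}W(v)$ once $\eta$ is small in terms of $\tau$. This proves Lemma 10, and with it Theorem 2(b). ∎

## References

Alev, V. L. and Lau, L. C. (2020). Improved analysis of higher order random walks and applications. In *Proceedings of STOC*.

Anari, N., Liu, K. and Oveis Gharan, S. (2020). Spectral independence in high-dimensional expanders and applications to the hardcore model. In *Proceedings of FOCS*.

Blanca, A., Caputo, P., Chen, Z., Parisi, D., Štefankovič, D. and Vigoda, E. (2022). On mixing of Markov chains: Coupling, spectral independence, and entropy factorization. In *Proceedings of SODA*.

Chen, M.-F. (1998). Trilogy of couplings and general formulas for lower bound of spectral gap. In *Probability Towards 2000*. Springer.

Chen, Z., Liu, K. and Vigoda, E. (2021). Optimal mixing of Glauber dynamics: Entropy factorization via high-dimensional expansion. In *Proceedings of STOC*.

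Dikstein, Y., Dinur, I., Filmus, Y. and Harsha, P. (2018). Boolean function analysis on high-dimensional expanders. In *Proceedings of APPROX/RANDOM*.

Dinur, I. and Kaufman, T. (2017). High dimensional expanders imply agreement expanders. In *Proceedings of FOCS*.

Feng, W., Guo, H., Yin, Y. and Zhang, C. (2021). Rapid mixing from spectral independence beyond the Boolean domain. In *Proceedings of SODA*.

Guo, Heng and Mousa, G. (2020). Local-to-global contraction in simplicial complexes. arXiv:2012.14317.

Guo, Hongfu and Pan, C. (2026). Degree-free block factorization of entropy from spectral independence. arXiv:2612.46366.

Guo, Z. and Zhang, C.-H. (2022). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. *Stochastic Processes and their Applications* **150**.

Jain, V., Pham, H. T. and Vuong, T. D. (2021). Spectral independence, coupling with the stationary distribution, and the spectral gap of the Glauber dynamics. arXiv:2105.01201.

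Peyre, R. (2010). Tensorizing maximal correlations. arXiv preprint.

Qin, Q. and Wang, G. (2024). Spectral telescope: Convergence rate bounds for random-scan Gibbs samplers based on a hierarchical structure. *Annals of Applied Probability* **34**. Numbering follows arXiv:2208.11299.
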